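\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\sd}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}

\title{Acceleration Is Pass-Optimal Below Quadratic Memory for\\
High-Dimensional Least Squares and Its Perspective Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

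\begin{document}
\maketitle

\begin{abstract}
Branch-and-bound solvers for sparse least squares bound each node by a perspective relaxation.
With $p$ features and condition number $\kappa$, an accelerated method reaches accuracy $\eps$ on normalized instances in $O(\sqrt\kappa\log(p/\eps))$ passes over the data while storing a few vectors.
Two passes suffice if the Gram matrix can be stored.
We prove that, in the worst case, intermediate amounts of memory do not help.
Suppose that $\kappa\ge4$, $\eps\le p^{-4}$, and $\kappa$ and $\log(1/\eps)$ are $p^{o(1)}$.
With $p^\alpha$ bits of memory, for any fixed $1<\alpha<2$, the optimal number of passes over rows in a fixed order is $\Theta(\sqrt\kappa\log(1/\eps))$, even if only the value of the relaxation is required.
The same holds for rounds of communication between two devices.
The lower bound allows arbitrary computation and uses no oracle, linear-span, or complexity assumption.
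Our method also shows that, in high dimension, the convergence factor of conjugate gradients is worst-case optimal among all protocols that send $p^{\alpha}$ bits.
Finally, for fixed $\kappa$ and $\eps$, we obtain a lower bound of accelerated order for ridge regression on square i.i.d.\ Gaussian data with $o(p^2)$ memory.
\end{abstract}

\section{Introduction}

To certify that a sparse model is optimal, a branch-and-bound (BnB) solver must bound many nodes, and the perspective relaxation is a standard source of such bounds \citep{gunluk2010,hazimeh2022}.
\citet{liu2026} solve these relaxations with restarted accelerated proximal methods, whose main operation is a product with the design matrix.
These methods store only a few vectors and run well on GPUs.
In their experiments, a conic solver runs out of memory on several instances that the first-order approach solves.

The price of small memory is repeated access to the data.
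Each iteration reads the whole matrix, and it requires a synchronization if the rows are spread over several devices.
The number of iterations has order $\sqrt\kappa\log(1/\eps)$.
At the other extreme, a least-squares solver that stores the $p\times p$ Gram matrix hardly needs the data again.
Many techniques lie between these extremes, including sketching, preconditioning, quasi-Newton updates, block methods, and exact solves on each device.

Classical lower bounds do not settle what these techniques can achieve.
They restrict how the algorithm learns about the objective, whereas a solver can read every entry of the matrix and compute any summary of it.
This leads to the following question.

\begin{tcolorbox}[colback=blue!5!white,colframe=gray!75!black,title=Central Research Question]
\emph{Can an algorithm that is unable to store or transmit the Gram matrix compute node bounds in substantially fewer passes or rounds than an accelerated first-order method?}
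\end{tcolorbox}

For least-squares loss in high dimension, the worst-case answer is no.
Write $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
In the first four items below, $\kappa$ and the number of rounds $R$ are $p^{o(1)}$, the constant $\delta>0$ is fixed, and the placement of the rows is part of the hard instance.

\begin{enumerate}[label=$\diamond$]
\item \emph{Optimality of the Conjugate Gradient Factor:}
Two devices that exchange $p^{2-\delta}$ bits in $R$ rounds cannot solve normal equations to relative squared energy error below $\rho^{2R+4}/10$ (Theorem~\ref{thm:linear}).
Conjugate gradients attain $4\rho^{2R}$.

\item \emph{Node Bounds after Preprocessing:}
The same bound holds for primal solutions and dual certificates at a child of the root, for every ridge parameter, every box size, and every $1\le k\le p/2-1$, even with an exact warm start.
If the devices send $p^{1+o(1)}$ bits, it holds for most branching candidates after \emph{any} preprocessing of the data into $p^{2-\delta}$ bits (Theorem~\ref{thm:node}).

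\item \emph{Bounds without Certificates:}
In the absence of preprocessing, estimating only the value of the relaxation obeys the same bound, up to a factor of order $\sqrt{\kappa p}/\rho$ in the accuracy (Theorem~\ref{thm:value}).

\item \emph{A Threshold at Quadratic Memory:}
For normalized instances with $\kappa\ge4$, $\eps\le p^{-4}$, and $\log(1/\eps)=p^{o(1)}$, the optimal number of passes with $p^\alpha$ bits is $\Theta(\sqrt\kappa\log(1/\eps))$ for $1<\alpha<2$ and at most two for $\alpha>2$ (Corollary~\ref{cor:threshold}).

\item \emph{Gaussian Data:}
For a fixed ridge parameter and a fixed number of passes, a lower bound of accelerated order holds for ridge regression on square i.i.d.\ Gaussian data with $o(p^2)$ memory.
Here the rows may be shuffled before the first pass (Theorem~\ref{thm:gauss}).
\end{enumerate}

\noindent\textbf{\emph{Relation to \citet{liu2026}.}}
We use their composite formulation and their Fenchel dual bounds.
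They ask whether a GPU-friendly method can converge linearly.
We determine the best rate available to any method with subquadratic memory, in the regime above.
Our upper bounds are standard, and we derive them without their dual quadratic decay estimate, which fails in general (Section~\ref{sec:upper}).

\subsection{Related Works}

\paragraph{Oracle Lower Bounds.}
The rate $\sqrt\kappa\log(1/\eps)$ is optimal for gradient oracles \citep{nemirovski1983,nesterov2004}.
Related bounds cover randomized matrix--vector algorithms \citep{braverman2020,shamir2026} and parallel local queries \citep{diakonikolas2020}.
\citet{kacham2023} bound the number of rounds of subquadratically many linear measurements needed for low-rank recovery.
In each case, information about the input has a prescribed form.

\paragraph{Distributed Optimization.}
The closest work is that of \citet{arjevani2015}.
They obtain the accelerated lower bound for quadratics split between machines, assuming that iterates are generated by specified linear operations.
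Without this assumption, they prove a quadratic communication bound for a single round.
\citet{scaman2017} also use a span assumption.
Our hard quadratic is the usual chain, split between devices as in these works, with a random rotation inserted in each link.
To our knowledge, ours is the first bound of order $\sqrt\kappa\log(1/\eps)$ for least squares that allows arbitrary messages of nearly quadratic length.

\paragraph{Memory Lower Bounds.}
\citet{dagan2019} prove quadratic space bounds for linear prediction without a condition-number restriction.
\citet{sharan2019} study one pass over fresh samples, and \citet{marsden2022} study memory-limited oracle algorithms for nonsmooth functions.
These results do not give the dependence of the number of passes on $\kappa$ and $\eps$.

\paragraph{Pointer Chasing.}
Our induction reveals one link per round, following \citet{nisan1993} and \citet{yehudayoff2020}.
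Their pointers are indices, so a direct embedding gives a communication bound no larger than the cost of one gradient.
We use unit vectors as pointers.
A long message can make such a pointer far from uniform in total variation, so we measure its randomness by transport distance.
Converting information into transport distance goes back to \citet{marton1986}.
Handling preprocessing by running many queries together is a known device; see \citet{chung2020}.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}
We write $[p]=\{1,\dots,p\}$, and $e_j$ and $\one$ for the coordinate and all-ones vectors.
The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_H^2=x^\top Hx$.
For a random matrix, $\|V\|_{L^2}^2=\E\|V\|_F^2$.
An \emph{$m$-frame} is a $w\times m$ matrix with orthonormal columns.
Relative entropy $\KL$ and mutual information $I(\cdot\,;\cdot)$ are in nats, so an $S$-bit string has entropy at most $S$.

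\subsection{Transport Background}
Let $W_2$ be the quadratic transport distance for the Frobenius norm, and let $w\ge10$.
Suppose $\pi$ is Haar measure on $SO(w)$, or the law of finitely many independent uniform $m$-frames with $m<w$.
Then every probability measure $\nu$ satisfies
\begin{equation}\label{eq:T2}
W_2^2(\nu,\pi)\le\frac{10}{w}\KL(\nu\,\|\,\pi).
\end{equation}
Indeed, products of $SO(w)$ have Ricci curvature $(w-2)/4$ \citep[Chapter~5]{meckes2019}, which gives the constant $8/(w-2)$ for geodesic distance \citep{otto2000}.
The inequality passes to $L$-Lipschitz images with an extra factor $L^2$, by lifting the density of $\nu$.
Taking the first $m$ columns is $1$-Lipschitz.

For a random frame or rotation $V$ with uniform reference law $\pi$, define
\[
\sd(V\mid Y)^2:=\E\,W_2^2\big(\Law(V\mid Y),\pi\big).
\]
This is the least value of $\|V-\tilde V\|_{L^2}^2$ over uniform $\tilde V$ independent of $Y$.
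An optimal $\tilde V$ can be generated from $(V,Y)$ and fresh randomness \citep[Corollary~5.22]{villani2009}.
Consequently, $\sd$ does not increase when $Y$ is replaced by a function of $Y$, and
$\sd(V\mid Y)\le\|V-V'\|_{L^2}+\sd(V'\mid Y)$.

\subsection{Sparse Least Squares and Perspective Relaxations}
Given $X\in\R^{n\times p}$, $y\in\R^n$, and $\lambda_2,M>0$, the sparse problem is
\[
\min\Big\{\tfrac12\|X\beta-y\|^2+\lambda_2\|\beta\|^2:\ \|\beta\|_\infty\le M,\ \|\beta\|_0\le k\Big\}.
\]
A feasible BnB node $\cN$ fixes some indicators $z_i$ to zero or one.
Let $\mathcal Z_\cN$ consist of the $z\in[0,1]^p$ that respect these choices and satisfy $\one^\top z\le k$.
With $0/0=0$, set
\[
G_\cN(\beta):=\lambda_2\inf\Big\{\sum_i\beta_i^2/z_i:\ z\in\mathcal Z_\cN,\ |\beta_i|\le Mz_i\ \ \forall i\Big\}.
\]
The perspective relaxation and its Fenchel dual have objectives
\[
\Phi(\beta):=\tfrac12\|X\beta-y\|^2+G_\cN(\beta),\qquad
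\Psi(\zeta):=y^\top\zeta-\tfrac12\|\zeta\|^2-G_\cN^*(X^\top\zeta).
\]
The function $G_\cN$ is closed and convex with compact domain \citep{liu2026}.
Hence the two problems have a common value $\Phi^\star$, and their solutions satisfy $\zeta^\star=y-X\beta^\star$.
The quadratic terms give
\begin{equation}\label{eq:growth}
\Phi(\beta)-\Phi^\star\ge\tfrac12\|X\beta-X\beta^\star\|^2,\qquad
\Phi^\star-\Psi(\zeta)\ge\tfrac12\|y-\zeta-X\beta^\star\|^2 .
\end{equation}
We consider three outputs: a primal solution $\beta$, a dual certificate $\zeta$, and a value $\hat\Phi$.
Their \emph{errors} are $\Phi(\beta)-\Phi^\star$, $\Phi^\star-\Psi(\zeta)$, and $|\hat\Phi-\Phi^\star|$.

\subsection{Rounds, Passes, and Preprocessing}

\begin{definition}\label{def:model}
The rows of $(X,y)$ are divided between devices $0$ and $1$.
An \emph{$(S,C,R)$-algorithm} has three stages.
\begin{enumerate}[label=(\roman*)]
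\item A preprocessor sees all the data and gives both devices an $S$-bit string $Z$.
\item A query, such as a node, is announced. The devices exchange simultaneous messages for $R$ rounds. The message lengths are fixed and sum to at most $C$ bits.
\item Device $1$ produces the output. For a dual certificate, each device need only produce the entries for its own rows.
\end{enumerate}
Each step may be any measurable function of the available information and of shared random coins.
\end{definition}

A batch of finite-precision products with $X^\top X$ takes one round, and local factorizations are free.
A \emph{streaming algorithm} reads the rows in the same order in each pass, keeps $N$ bits between consecutive rows, and computes its output from its final memory.
If the rows of device $0$ come first, then $R$ passes give a $(0,2RN,2R)$-algorithm, in which the devices hand the memory back and forth.
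When bounding probabilities and expectations over random inputs, we condition on the coins and treat the algorithm as deterministic.

\section{A Lower-Bound Framework for Rounds}

\subsection{Chasing a Vector through Random Rotations}
Let $A_1,\dots,A_{T+1}$ be independent Haar matrices in $SO(w)$, where $w\ge10$.
Device $t\bmod2$ holds $A_t$, and $\cD_t$ denotes all the data of that device.
The query is an independent uniform index $j\in[w]$.
Define $v_t:=A_t\cdots A_1e_j$.
By passing the current vector back and forth for $R$ rounds, one device can learn $v_{R+1}$.
The next theorem shows that this cannot be improved by even one step at small cost.

\begin{theorem}\label{thm:chase}
For an integer $1\le m<w$, set
\[
\eta:=1440\Big(\frac{T^2S}{mw}+\frac{T(S+mC)}{w^2}+T^2e^{-w/4}\Big).
\]
If either device computes a unit vector $u$ at the end of an $(S,C,R)$-algorithm, then
\[
\E\langle u,v_t\rangle^2\le2\eta+2/w\qquad\text{for }R+2\le t\le T.
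\]
\end{theorem}

The proof uses two lemmas.
The first concerns one link: a partly known rotation sends a random frame to an almost uniform frame, even for an observer who knows the first frame.

\begin{lemma}\label{lem:link}
Let $A$ be random in $SO(w)$, and let $K$ be the relative entropy of its law with respect to Haar measure.
Let $V$ be a uniform $m$-frame determined by a random variable $Y$, where $m<w$. Then
\[
\sd(AV\mid Y)^2\le1440\Big(\frac{I(A;Y)}{w}+\frac{mK}{w^2}+me^{-w/4}\Big).
\]
\end{lemma}

For the second lemma, run $m$ copies of the algorithm in parallel, with the same $Z$ and with uniformly chosen distinct queries $j_1,\dots,j_m$.
Put $V_0=[e_{j_1},\dots,e_{j_m}]$ and $V_t=A_tV_{t-1}$.

\begin{lemma}\label{lem:record}
There are random variables $\cF_0,\dots,\cF_T$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\cF_t$ determines $Z,V_0,\dots,V_t$. If $t\ge R$, it also determines all messages.
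\item $I(\cD_0;\cD_1\mid\cF_t)\le S$.
\item $\sum_{t=2}^{T+1}I(A_t;\cF_{t-2})\le S+mC$.
\item $\sd(V_t\mid\cF_{t-1},\cD_{t-1})^2\le m\eta$ for $1\le t\le T$.
\end{enumerate}
\end{lemma}

The proofs are in Appendices~\ref{app:link} and~\ref{app:record}.
The main point is that rotations preserve transport distance.
The errors from successive links therefore add, and are never amplified.

\subsection{Optimality of the Conjugate Gradient Factor}

\begin{assumption}\label{ass:budget}
We have $\kappa>1$ and $T=R+1+\lceil\sqrt\kappa\rceil$, and
\[
T^3\,(p+T^3S)\,(p+C)\le c\,p^3,
\]
where $c>0$ is a sufficiently small universal constant.
\end{assumption}

If $T=p^{o(1)}$, this allows $C=p^{2-\delta}$ with $S=0$.
It also allows $S=p^{2-\delta}$ with $C=p^{1+o(1)}$.

Let $w$ be the largest even integer at most $p/(2T+2)$, and let $d=(T+1)w$.
For $x=(x_0,\dots,x_T)\in\R^d$, define $H$ by
\begin{equation}\label{eq:H}
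x^\top Hx=\frac{\|x\|^2}{\kappa}+\frac{\rho}{(1+\rho)^2}\Big(\sum_{t=1}^T\|x_t-A_tx_{t-1}\|^2+(1-\rho)\big(\|x_0\|^2+\|x_T\|^2\big)\Big).
\end{equation}
This sum of squares gives a factorization $H=B^\top B$.
The rows of $B$ that involve $A_t$ go to device $t\bmod2$, and all other rows go to device $1$.

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass:budget}, we have $p/8\le d\le p/2$ and $\kappa^{-1}I\preceq H\preceq I$.
Let $x^\star=H^{-1}e_j$ for a uniform query $j\in[w]$.
With probability at least $0.99$, the output $\hat x$ of any $(S,C,R)$-algorithm satisfies
\begin{equation}\label{eq:linear}
\|\hat x-x^\star\|_H^2\ \ge\ \frac{\|\hat x-x^\star\|^2}{\kappa}\ \ge\ \frac{\sqrt\kappa+1}{10}\,\rho^{2R+4}\ \ge\ \frac{\rho^{2R+4}}{10}\,\|x^\star\|_H^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:linear}.
For comparison, $R$ exact conjugate gradient steps from zero give squared error at most $4\rho^{2R}\|x^\star\|_H^2$ \citep[Section~6.11]{saad2003}.
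The base of the exponential is therefore exact.
Since $Z$ is arbitrary, the theorem covers every preconditioner that can be described in $S$ bits, whatever the cost of constructing it.

\section{Tight Bounds for Sparse Least Squares}

\subsection{One Branching Step Contains a Linear System}
A large ridge parameter makes the problem on each fixed support well conditioned.
It need not help the relaxation, because $G_\cN$ is a rank-one quadratic on part of its domain.
We place the solution in that part.

Let $p\ge\max\{2d,8\}$ and $1\le k\le p/2-1$.
For a matrix $B$ with $d$ columns, set
\begin{equation}\label{eq:embed}
E=\frac{[\,I_d,\,-I_d,\,0\,]}{\sqrt2}\in\R^{d\times p},\quad
P=I-E^\top E,\quad
X=\begin{pmatrix}BE\\P\end{pmatrix},\quad
y=s(1+\nu)\begin{pmatrix}0\\\one\end{pmatrix},
\end{equation}
where $s=Mk/p$ and $\nu=2\lambda_2p/k$.
The rows of $P$ go to device $1$.
Let $\cN_j$ be the child of the root with $z_j=0$, and let $\Delta_j$ be its relaxation value minus that of the root.

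\begin{lemma}\label{lem:embed}
Suppose $H=B^\top B$ satisfies $\kappa^{-1}I\preceq H\preceq I$.
Then $\kappa^{-1}I\preceq X^\top X\preceq I$.
The root solution is $s\one$, and the root value and dual solution do not depend on $B$.
Moreover, let $j\in[d]$, $g=H^{-1}e_j$, and suppose $\|g\|_\infty\le g_j+\frac12$.
Then the solution $\beta^\star$ at $\cN_j$ satisfies
\[
E\beta^\star=-\frac{s}{\sqrt2\,\omega}\,g,\qquad
\Delta_j=\frac{s^2}{2\omega},\qquad\text{where }\ \omega=\frac{g_j+1}{2}-\frac{\nu}{(1+\nu)p}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:embed}.

\subsection{Lower Bounds for Node Relaxations}
In this subsection, $\lambda_2>0$, $M>0$, and $1\le k\le p/2-1$ are arbitrary.
All our hard instances satisfy
\begin{equation}\label{eq:props}
n\le3p,\quad \kappa^{-1}I\preceq X^\top X\preceq I,\quad
\|y\|\le M(1+2\lambda_2)\sqrt p,\quad
\Delta_j\ge\frac{(Mk/p)^2}{\sqrt\kappa+1}.
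\end{equation}

\begin{theorem}\label{thm:node}
Under Assumption~\ref{ass:budget}, there are a random instance and an independent random index $j$, satisfying~\eqref{eq:props}, with the following properties.
The primal and dual solutions at the root are known in advance.
At $\cN_j$, the primal solution or dual certificate of any $(S,C,R)$-algorithm has error at least
\[
\frac1{10}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2R+4}\Delta_j
\]
with probability at least $0.99$.
\end{theorem}

The proof is in Appendix~\ref{app:node}.
A solver might try to avoid this bound by estimating the node value without producing a vector.
At high accuracy, that does not help.

\begin{theorem}\label{thm:value}
Let $\kappa>1$ and $(R+3)^3(p+C\log p)\le c\,p^2$, for a sufficiently small universal $c>0$.
There is a family of instances and nodes $\cN_j$ satisfying~\eqref{eq:props} such that no $(0,C,R)$-algorithm achieves
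\[
|\hat\Phi-\Phi^\star|\le\frac{\rho^{2R+5}}{300\sqrt{\kappa p}}\,\Delta_j
\]
with probability at least $2/3$ on every member of the family.
\end{theorem}

The proof is in Appendix~\ref{app:value}.
We exclude preprocessing here because it could store the values of all children of the root.

\subsection{Matching Upper Bounds}\label{sec:upper}
Call an instance \emph{normalized} if $n\le3p$, $\kappa^{-1}I\preceq X^\top X\preceq I$, $\|y\|\le p$, and $\lambda_2=M=1$.

\begin{proposition}\label{prop:upper}
Let $p\ge2$ and $0<\eps\le1$.
At any feasible node of a normalized instance, each of the three outputs can be computed with error at most $\eps$
\begin{enumerate}[label=(\roman*)]
\item in $O(\sqrt\kappa\log(p/\eps))$ rounds or passes, with $O(p(\sqrt\kappa+\log(p/\eps)))$ bits per round or of memory;
\item in one round or two passes, with $O(p^2\log(p\kappa/\eps))$ bits.
\end{enumerate}
\end{proposition}

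The proof uses only local Lipschitz continuity of $\Psi$.
The quadratic decay asserted in \citet[Theorem~3.5]{liu2026} can fail at ties.
For example, take the root node with $X=I_2$, $y=\one$, $k=M=1$, and $\lambda_2=\frac12$.
Then $\zeta^\star=\frac23\one$, and $\Phi^\star-\Psi(\zeta^\star+(t,-t))=\frac23|t|+\frac32t^2$ for $|t|\le\frac13$.

\begin{corollary}\label{cor:threshold}
Let $p\to\infty$ with $1\le k\le p/2-1$, $4\le\kappa=p^{o(1)}$, $\eps\le p^{-4}$, and $\log(1/\eps)=p^{o(1)}$.
Consider computing any one of the three outputs, with error at most $\eps$ and probability at least $2/3$, at any feasible node of any normalized instance.
Allow $p^\alpha$ bits of memory, or $p^\alpha$ bits per round, and no preprocessing.
The optimal worst-case number of passes, or of rounds, is
\[
\Theta\big(\sqrt\kappa\log(1/\eps)\big)\ \text{ for fixed }1<\alpha<2,
\qquad\text{and at most }2\ \text{ for fixed }\alpha>2 .
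\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:upper}.

\section{Gaussian Data}
The instance~\eqref{eq:H} depends on an unfavorable placement of its rows.
We now show that the obstruction also occurs for typical data.
We consider ridge regression, which is the node problem when all indicators are fixed and the box is inactive.

\begin{theorem}\label{thm:gauss}
Fix $0<\lambda<1$ and $R$, and let $p\to\infty$ through even integers.
Let $[\,y,X\,]$ be a $p\times p$ matrix of independent $N(0,1/p)$ entries, and give half of its rows to each device.
Put $f(\beta)=\|X\beta-y\|^2+\lambda\|\beta\|^2$.
If $C=o(p^2)$, then the output $\hat\beta$ of any $(0,C,R)$-algorithm satisfies, with probability tending to one,
\[
f(\hat\beta)-\min f\ \ge\ \frac{\sqrt\lambda}{5}\Big(\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\Big)^{2R+4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}.
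Here $f(0)\to1$, and the condition number tends to $\kappa=1+4/\lambda$.
Thus, for fixed $\lambda\le1/4$ and sufficiently small fixed $\eps$, an algorithm with $o(p^2)$ memory needs $\Omega(\sqrt\kappa\log(1/\eps))$ passes.
The rows are exchangeable, so an initial random shuffle does not change the conclusion.

\section{Conclusion}
In the regime of Corollary~\ref{cor:threshold}, restarted acceleration uses the optimal number of passes up to a constant factor, and raising the memory from $p^{1.01}$ to $p^{1.99}$ bits does not change that order.
Our results have three main limits.
They concern individual node relaxations and do not bound the cost of a whole BnB tree.
They do not cover random access to rows or reshuffling between passes.
Finally, the communication threshold in Assumption~\ref{ass:budget} is of order $p^2/T^3$ when $S=0$, and we do not know whether the factor $T^3$ can be removed.

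\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:link}}\label{app:link}
Put $J=I(A;Y)$ and $\ell=\lfloor w/m\rfloor\ge w/(2m)$.
Given $A$, draw independent copies $Y_1,\dots,Y_\ell$ from $\Law(Y\mid A)$.
Let $U=[V^{(1)},\dots,V^{(\ell)}]$ collect the corresponding frames.

Conditional independence gives $I(A;Y_1,\dots,Y_\ell)\le\ell J$.
The conditional law of $A$ given these copies thus has expected relative entropy at most $K+\ell J$.
By~\eqref{eq:T2}, there is a Haar matrix $\tilde A$, independent of $(Y_1,\dots,Y_\ell)$, with
\[
\E\|A-\tilde A\|_F^2\le10(K+\ell J)/w.
\]
Each $\tilde AV^{(i)}$ is uniform and independent of $Y_i$. Hence
\begin{equation}\label{eq:copies}
\ell\,\sd(AV\mid Y)^2\le\E\|(A-\tilde A)U\|_F^2 .
\end{equation}

Let $\pi$ be the law of $\ell$ independent uniform frames.
By convexity of relative entropy and uniformity of $V$,
\[
\KL(\Law(U)\,\|\,\pi)\le\E\KL(\Law(U\mid A)\,\|\,\pi)=\ell\,I(A;V)\le\ell J.
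\]
So there is $\tilde U\sim\pi$ with $\E\|U-\tilde U\|_F^2\le10\ell J/w$.

We claim that $\Pr(\|\tilde U\|>6)\le e^{-w/4}$.
For a fixed unit vector $x$, the variable $\|V^\top x\|^2$ has the law of $\chi_m^2/(\chi_m^2+\chi_{w-m}^2)$.
This ratio is independent of its denominator, which has mean $w$.
Jensen's inequality gives $\E e^{w\|V^\top x\|^2/4}\le\E e^{\chi_m^2/4}=2^{m/2}$.
Therefore $\Pr(\|\tilde U^\top x\|>3)\le2^{w/2}e^{-9w/4}$.
A union bound over a $\frac12$-net of size $5^w$ proves the claim.

Since $\|A-\tilde A\|\le2$ and $\|\tilde U\|_F^2=\ell m$,
\[
\|(A-\tilde A)U\|_F^2\le8\|U-\tilde U\|_F^2+72\|A-\tilde A\|_F^2+8\ell m\,\mathbb I\{\|\tilde U\|>6\}.
\]
Taking expectations in~\eqref{eq:copies} gives
$\sd(AV\mid Y)^2\le800J/w+1440mK/w^2+8me^{-w/4}$. \qed

\subsection{Proofs of Lemma~\ref{lem:record} and Theorem~\ref{thm:chase}}\label{app:record}

\paragraph{Construction.}
For $t\ge0$, let $\Pi_t$ contain the messages of device $t\bmod2$ in rounds $t$ and $t+1$, over all copies.
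Rounds outside $[R]$ are empty.
The other device's messages through round $t$ occur in $\Pi_0,\dots,\Pi_{t-1}$.
Thus $\Pi_t$ is a function of $(\cD_t,Z,V_0,\Pi_0,\dots,\Pi_{t-1})$, and $\Pi=(\Pi_0,\dots,\Pi_R)$ is the whole transcript.

Set $\cF_0=(Z,V_0,\Pi_0)$ and $\tilde V_0=V_0$.
For $t\ge1$, use $(A_t\tilde V_{t-1},\cF_{t-1})$ and fresh randomness $\xi_t$ to generate a uniform frame $\tilde V_t$, independent of $\cF_{t-1}$, with
\[
\|A_t\tilde V_{t-1}-\tilde V_t\|_{L^2}=\sd(A_t\tilde V_{t-1}\mid\cF_{t-1}).
\]
Set $\cF_t=(\cF_{t-1},\Pi_t,V_t,\tilde V_t)$.
Then (i) holds, and $\cF_t$ is a function of $(\cF_{t-1},\cD_t,\xi_t)$.

\paragraph{Property (ii).}
The inputs of the devices are independent, and $V_0$ is independent of them and of $Z$. Hence
\[
I(\cD_0;\cD_1\mid Z,V_0)\le I(\cD_0,Z;\cD_1)=I(Z;\cD_1\mid\cD_0)\le S.
\]
An announcement by one device cannot increase this quantity, as in \citet{ahlswede1993}.
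Indeed, if $Y$ is generated from $(\cF,\cD_t)$ and fresh randomness, then
\begin{equation}\label{eq:announce}
I(\cD_t;\cD_{t+1}\mid\cF,Y)\le I(\cD_t,Y;\cD_{t+1}\mid\cF)=I(\cD_t;\cD_{t+1}\mid\cF).
\end{equation}
Induction proves (ii).

\paragraph{Property (iii).}
Let $\xi$ collect all the fresh randomness, and put $K_t=I(A_t;\cF_{t-2})$.
The record $\cF_{t-2}$ is a function of $(Z,\Pi,V_0,\xi,A_{<t})$, and $A_t$ is independent of $(V_0,\xi,A_{<t})$.
Thus
\[
K_t\le I(A_t;Z,\Pi\mid V_0,\xi,A_{<t}).
\]
By the chain rule, these terms sum to at most the entropy of $(Z,\Pi)$, which is at most $S+mC$.

\paragraph{Property (iv).}
Put $\delta_t=\sd(A_t\tilde V_{t-1}\mid\cF_{t-1},\cD_{t-1})$ and $K_1=0$.
We claim that
\begin{equation}\label{eq:delta}
\delta_t^2\le1440\big(S/w+mK_t/w^2+me^{-w/4}\big).
\end{equation}
For $t=1$, we have $I(A_1;Z,\cD_0)\le S$.
By~\eqref{eq:T2}, choose a Haar matrix $\tilde A$ independent of $(Z,\cD_0)$ with $\E\|A_1-\tilde A\|_F^2\le10S/w$.
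Make this choice without using $V_0$.
Then $\tilde AV_0$ is uniform and independent of $(\cF_0,\cD_0)$.
Since $\E V_0V_0^\top=(m/w)I$, we get $\delta_1^2\le10mS/w^2$, which implies~\eqref{eq:delta}.

For $t\ge2$, condition on $\cF_{t-2}$ and apply Lemma~\ref{lem:link} with $A=A_t$, $Y=(\cD_{t-1},\xi_{t-1})$, and $V=\tilde V_{t-1}$.
The frame is conditionally uniform by construction, and $(Y,\cF_{t-2})$ determines $\cF_{t-1}$.
On averaging, the relative entropy is $K_t$, and the mutual information is at most $S$ by (ii).
This proves~\eqref{eq:delta}.

Because $A_t$ is an isometry,
$\|V_t-\tilde V_t\|_{L^2}\le\|V_{t-1}-\tilde V_{t-1}\|_{L^2}+\delta_t$.
Similarly,
\[
\sd(V_t\mid\cF_{t-1},\cD_{t-1})\le\|V_{t-1}-\tilde V_{t-1}\|_{L^2}+\delta_t\le\sum_{r=1}^t\delta_r.
\]
Cauchy--Schwarz, \eqref{eq:delta}, and (iii) give (iv). \qed

\paragraph{Proof of Theorem~\ref{thm:chase}.}
First suppose that $t\ge R+1$ and that $u$ is computed by the device holding $\cD_{t-1}$.
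Its outputs $u_1,\dots,u_m$ in the $m$ copies are functions of $(\cF_{t-1},\cD_{t-1})$.
By (iv), there is a uniform frame $V'$, independent of these variables, with $\E\|V_t-V'\|_F^2\le m\eta$.
Each copy has the law of the original run, so
\[
m\,\E\langle u,v_t\rangle^2=\sum_{i=1}^m\E\langle u_i,V_te_i\rangle^2\le2m/w+2m\eta.
\]
If the device holds $A_t$ and $t\ge R+2$, apply this bound to $A_t^\top u$ and $v_{t-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
Let $U_t=A_t\cdots A_1$ and $U_0=I$.
The substitution $x_t=U_tx_t'$ turns $(1+\rho)^2H$ into $L\otimes I_w$.
Here $L$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$.
Its absolute row sums are at most $(1+\rho)^2$, so $H\preceq I$.
The bound $H\succeq I/\kappa$ follows from~\eqref{eq:H}.
Direct multiplication gives $(L^{-1})_{tr}=\rho^{|t-r|}/(1-\rho^2)$.
Hence the blocks of $H^{-1}$ are
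\begin{equation}\label{eq:inverse}
(H^{-1})_{tr}=\sqrt\kappa\,\rho^{|t-r|}\,U_tU_r^\top .
\end{equation}
In particular, $x_t^\star=\sqrt\kappa\,\rho^tv_t$ and $\|x^\star\|_H^2=\sqrt\kappa$.

Assumption~\ref{ass:budget} gives $p\ge T^3/c$.
Thus $w\ge p/(8T)\ge T^2/(8c)$, and $p/8\le d\le p/2$.
Fix a small constant $\delta\in(0,1)$ and take $m=1+\lfloor T^2S/(\delta w)\rfloor$. Then
\[
\frac{T^2S}{mw}\le\delta,\qquad
m\le\frac{8(p+T^3S)}{\delta p},\qquad
\frac{Tm(p+C)}{w^2}\le\frac{512c}{\delta}.
\]
For small $c$, the last bound gives $m<w$, and then the first gives $TS/w^2\le\delta$.
Also, $T^2e^{-w/4}\le4T^2/w\le32c$.
Choosing first $\delta$ and then $c$ makes $2\eta+2/w\le1/200$.

Let $u_t$ be the direction of the block $\hat x_t$, or $e_1$ if that block is zero. Then
\[
\frac{\|\hat x-x^\star\|^2}{\kappa}\ge\sum_{t=R+2}^T\rho^{2t}\big(1-\langle u_t,v_t\rangle^2\big).
\]
By Theorem~\ref{thm:chase} and Markov's inequality, the right side is at least $\frac12\sum_{t=R+2}^T\rho^{2t}$ with probability at least $0.99$.
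The sum has $\lceil\sqrt\kappa\rceil$ terms.
Since $\rho\le e^{-2/\sqrt\kappa}$ and $(1-\rho^2)^{-1}\ge(\sqrt\kappa+1)/4$,
\[
\frac12\sum_{t=R+2}^T\rho^{2t}\ge\frac{1-e^{-4}}{8}(\sqrt\kappa+1)\rho^{2R+4}.
\]
This proves~\eqref{eq:linear}. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
We have $EE^\top=I$ and $E\one=0$.
So $P$ is an orthogonal projection, $X^\top X=E^\top HE+P$ has the stated spectral bounds, $X^\top X\one=\one$, and $y=s(1+\nu)X\one$.

By Cauchy--Schwarz, at every node,
\[
\Phi(\beta)\ge\Theta(\beta):=\tfrac12\|X\beta-y\|^2+\frac{\lambda_2}{k}(\one^\top\beta)^2.
\]
Taking $z=k\beta/\one^\top\beta$ shows that equality holds at the root whenever
\begin{equation}\label{eq:tight}
0\le k\beta_i\le\one^\top\beta\quad\forall i,\qquad 0<\one^\top\beta\le Mk.
\end{equation}
It also holds at $\cN_j$ if, in addition, $\beta_j=0$.
The choice of $\nu$ gives $\nabla\Theta(s\one)=0$, and $s\one$ satisfies~\eqref{eq:tight}.
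Since $X\one=(0,\one)$, the claims about the root follow.

The Hessian of $\Theta$ and its inverse are
\[
Q=X^\top X+\frac{\nu}{p}\one\one^\top,\qquad
Q^{-1}=E^\top H^{-1}E+P-\theta\one\one^\top,\qquad
\theta=\frac{\nu}{(1+\nu)p}\le\frac18.
\]
Thus $Q^{-1}e_j=\frac12(g,-g,0)+\frac12(e_j+e_{j+d})-\theta\one$, and its $j$th entry is $\omega$.
The minimizer of $\Theta$ subject to $\beta_j=0$ is
\[
\bar\beta=s(\one-Q^{-1}e_j/\omega),\qquad\text{with }\ \Theta(\bar\beta)=\Theta(s\one)+s^2/(2\omega).
\]
It remains to check~\eqref{eq:tight}.
As $g_j\ge1$, entry $j+d$ of $Q^{-1}e_j$ has magnitude $(g_j-1)/2+\theta\le\omega$.
Entries other than $j$ and $j+d$ have magnitude at most $g_j/2+1/4+\theta\le\omega$.
Hence $0\le\bar\beta_i\le2s$.
Also, $\one^\top Q^{-1}e_j=1/(1+\nu)$ and $\omega\ge7/8$, so
\[
2ks\le s(p-2)\le\one^\top\bar\beta\le sp=Mk.
\]
Therefore $\beta^\star=\bar\beta$, and applying $E$ gives the stated formula. \qed

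\subsection{Proof of Theorem~\ref{thm:node}}\label{app:node}
Use~\eqref{eq:embed} with the matrix $B$ from~\eqref{eq:H}, which has $(2T+3)w\le2p$ rows.
Let $j$ be uniform in $[w]$.
By~\eqref{eq:inverse}, $g=x^\star$ satisfies $\|g\|_\infty=g_j=\sqrt\kappa$.
Lemma~\ref{lem:embed} applies with a nonrandom $\omega\le(\sqrt\kappa+1)/2$, and~\eqref{eq:props} follows.

Device $1$ holds the rows $\kappa^{-1/2}E$ of $X$.
From either output, it obtains the corresponding entries of $X\beta$ or of $y-\zeta$.
These estimate $\kappa^{-1/2}E\beta^\star=-s\,x^\star/(\sqrt{2\kappa}\,\omega)$, and rescaling them gives an estimate $\hat x$ of $x^\star$.
By~\eqref{eq:growth}, the error of the output is at least
\[
\frac{s^2}{4\kappa\omega^2}\|\hat x-x^\star\|^2\ge\frac{\Delta_j}{\sqrt\kappa+1}\cdot\frac{\|\hat x-x^\star\|^2}{\kappa}.
\]
Now apply~\eqref{eq:linear}. \qed

\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}

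\paragraph{The instance.}
Let $T$ be the odd member of $\{R+1,R+2\}$, and define $w$ and $H$ as in~\eqref{eq:H}.
Let $D$ be a diagonal sign matrix of trace zero.
Put $\Gamma=A_{T+1}^\top DA_{T+1}$ and $q=v_T^\top\Gamma v_T\in[-1,1]$.
With $\tau=\rho/(2\kappa)$, define
\[
x^\top H'x=x^\top Hx+\tau\,x_T^\top\frac{I+\Gamma}{2}\,x_T .
\]
The $w$ additional rows go to device $0$.
The last absolute row sum of $L/(1+\rho)^2$ is $1/(1+\rho)\le1-\tau$, so $I/\kappa\preceq H'\preceq I$.
Since $(I+\Gamma)/2$ is a projection, Woodbury's formula and~\eqref{eq:inverse} show that $g=H'^{-1}e_j$ has
\[
g_j=\sqrt\kappa-\gamma\,\frac{1+q}{2},\qquad
\gamma=\frac{\tau\kappa\rho^{2T}}{1+\tau\sqrt\kappa}\in\Big[\frac{\rho^{2R+5}}3,\frac12\Big].
\]
Moreover, $0\preceq H'^{-1}\preceq H^{-1}$ gives $\|g\|_\infty\le\sqrt\kappa$.
So Lemma~\ref{lem:embed} applies and~\eqref{eq:props} holds.

The quantity $s^2/\Delta_j=2\omega\le2\sqrt\kappa$ is a known affine function of $q$, with slope $-\gamma/2$.
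An estimate of $\Delta_j$ with relative error $r\le\frac12$ therefore determines $q$ within $8r\sqrt\kappa/\gamma$.
If the theorem failed, we could estimate $q$ within $0.08/\sqrt p$ with probability $2/3$ on every instance.
Take the median of $O(\log p)$ independent parallel runs, so that the failure probability is at most $1/(400p)$, and clip it to $[-1,1]$.
This uses $C'=O(C\log p)$ bits and gives
\begin{equation}\label{eq:mse}
\E(\hat q-q)^2\le0.0164/p<1/(40w).
\end{equation}

\paragraph{A second-moment inequality.}
Let $\alpha_1,\alpha_2$ be independent random vectors in $\R^h$.
Suppose $\alpha_i$ is within $L^2$ distance $a_i$ of a vector with second-moment matrix $I/h$. Then
\begin{equation}\label{eq:second}
\E\langle\alpha_1,\alpha_2\rangle^2\ge\frac{1-4a_1^2-4a_2^2}{16h}.
\end{equation}
To see this, let $h_i$ count the eigenvalues of $\Sigma_i=\E\alpha_i\alpha_i^\top$ below $1/(4h)$.
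Projecting onto their eigenspace gives $\sqrt{h_i/h}\le a_i+\frac12\sqrt{h_i/h}$, so $h_i\le4a_i^2h$.
The complementary eigenspaces intersect in dimension at least $h-h_1-h_2$.
Hence $\tr(\Sigma_1\Sigma_2)\ge(h-h_1-h_2)/(16h^2)$, which proves~\eqref{eq:second}.

\paragraph{The contradiction.}
Apply Lemma~\ref{lem:record} with $m=1$, $S=0$, and communication $C'$, and condition on $\cF_{T-1}$.
The data of the two devices are then independent.
Both $v_T$ and $\hat q$ are functions of $\cD_1$, while $\Gamma$ is a function of $\cD_0$.
Work in the space of traceless symmetric matrices, of dimension $h\le w^2$, and put
\[
\alpha_1=\frac{\Gamma-\E[\Gamma\mid\cF_{T-1}]}{\sqrt w},\qquad
\alpha_2=\frac{v_Tv_T^\top-I/w}{\sqrt{1-1/w}}.
\]
The mean squared error is at least the expected conditional variance of $q$ given $(\cF_{T-1},\cD_1)$.
This equals $(w-1)\E\langle\alpha_1,\alpha_2\rangle^2$.

For a Haar matrix $\tilde A$ and a uniform unit vector $\tilde v$, consider $\tilde A^\top D\tilde A/\sqrt w$ and $(\tilde v\tilde v^\top-I/w)/\sqrt{1-1/w}$.
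Both have unit norm and conjugation-invariant laws.
Since $SO(w)$ acts irreducibly on this space, both are centered with second-moment matrix $I/h$.
Centering cannot increase the $L^2$ distance to a centered vector.
Thus~\eqref{eq:T2} and Lemma~\ref{lem:record}(iii)--(iv) give conditional distances with
\[
\E a_1^2\le\frac4w\,\sd(A_{T+1}\mid\cF_{T-1})^2\le\frac{40C'}{w^2},\qquad
\E a_2^2\le4\,\sd(v_T\mid\cF_{T-1})^2\le4\eta.
\]
Since $w\ge p/(8T)$, both are at most $1/16$ when $c$ is small.
Averaging~\eqref{eq:second} gives $\E(\hat q-q)^2\ge(w-1)/(32w^2)>1/(40w)$, contradicting~\eqref{eq:mse}. \qed

\subsection{Proofs of Proposition~\ref{prop:upper} and Corollary~\ref{cor:threshold}}\label{app:upper}
The domain of $G_\cN$ lies in the unit box, so $G_\cN^*$ is $\sqrt p$-Lipschitz.
Since
\[
\Psi(y-X\beta)=\tfrac12\|y\|^2-\tfrac12\|X\beta\|^2-G_\cN^*\big(X^\top(y-X\beta)\big),
\]
any $\beta$ with $\|\beta-\beta^\star\|\le r\le1$ yields a certificate $y-X\beta$ with error at most $3\sqrt p\,r$.
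One proximal gradient step from $\beta$ yields a feasible point with error at most $r^2/2+2\sqrt p\,\|e\|$, where $e$ is the error in the gradient.
It therefore suffices to reach $r=\eps/(6\sqrt p)$.
A constant number of further rounds or passes then produces all three outputs.

For (i), FISTA with unit step satisfies $\Phi(\beta^t)-\Phi^\star\le2\|\beta^0-\beta^\star\|^2/(t+1)^2$ \citep[Theorem~4.4]{beck2009}.
By $1/\kappa$-strong convexity, an epoch of $\lceil8\sqrt\kappa\rceil$ steps reduces the distance to $\beta^\star$ by a factor of four.
Each step takes one round or pass, and is $O(1)$-Lipschitz in the preceding two iterates.
Keeping $O(\sqrt\kappa+\log(p/\eps))$ bits per number thus changes the result of an epoch by at most $r/2$.
Starting from zero, $O(\log(p/\eps))$ epochs suffice.

For (ii), exchange or accumulate $X^\top X$, $X^\top y$, and $\|y\|^2$, with $O(\log(p\kappa/\eps))$ bits per entry.
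This determines $\Phi$ on its domain within $r^2/(4\kappa)$.
A minimizer of the approximation has error at most $r^2/(2\kappa)$, and so lies within $r$ of $\beta^\star$.
The certificate is computed locally, or in a second pass. \qed

\paragraph{Proof of Corollary~\ref{cor:threshold}.}
The upper bounds follow from Proposition~\ref{prop:upper}.
For the lower bound, convert passes to rounds, and suppose that $R\le\sqrt\kappa\log(1/\eps)=p^{o(1)}$.
Then $C\le p^{\alpha+o(1)}$, so Theorems~\ref{thm:node} and~\ref{thm:value} apply for large $p$.
Their instances are normalized when $\lambda_2=M=1$, and they have $\Delta_j\ge p^{-2-o(1)}$.
For each output, we obtain $\eps\ge p^{-3}\rho^{2R+5}$, and hence $\rho^{2R+5}\le\eps^{1/4}$.
Since $\log(1/\rho)\le3/\sqrt\kappa$ for $\kappa\ge4$, it follows that $2R+5\ge\sqrt\kappa\log(1/\eps)/12$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
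Let $\Sigma_i$ be the Gram matrix of the rows of $[\,y,X\,]$ on device $i$.
In this proof, put $H=\Sigma_0+\Sigma_1+\lambda I$, $\hat x=(1,-\hat\beta)$, and $x^\star=H^{-1}e_1/(H^{-1})_{11}$. Then
\begin{equation}\label{eq:excess}
f(\hat\beta)-\min f=\|\hat x-x^\star\|_H^2\ge\lambda\|\hat x-x^\star\|^2.
\end{equation}
Let $A_t$ be the reflection equal to $+1$ on the kernel of $\Sigma_{t\bmod2}$ and $-1$ on its range.
Define $v_t=A_t\cdots A_1e_1$.
We show that $x^\star$ correlates with these vectors, while $\hat x$ cannot do so for $t\ge R+2$.

\paragraph{Step 1: the output.}
We claim that any unit vector $u$ computed by either device has $\E\langle u,v_t\rangle^2\to0$, for each fixed $t\ge R+2$.

Each $A_t$ has the law of $O^\top DO$, where $O$ is Haar and $D$ is a traceless diagonal sign matrix.
This law satisfies~\eqref{eq:T2} with constant $40/p$.
For a fixed unit vector $v$, the law of $O^\top DOv$ is invariant under rotations fixing $v$, and $\E\langle v,O^\top DOv\rangle^2=O(1/p)$.
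It is therefore within $W_2$ distance $O(p^{-1/2})$ of the uniform law on the sphere.

The two reflections are used repeatedly, so we reveal only rounded vectors.
Let $\hat v_0=e_1$, and let $\hat v_t$ be a nearest point to $A_t\hat v_{t-1}$ in a fixed $1/p$-net of the sphere of size $e^{O(p\log p)}$.
Then $\|\hat v_t-v_t\|\le t/p$.
With $\Pi_t$ as in Appendix~\ref{app:record}, put $\cF_0=\Pi_0$ and $\cF_t=(\cF_{t-1},\Pi_t,\hat v_t)$.
For fixed $t$, this record has entropy $o(p^2)$.
By~\eqref{eq:announce}, the devices' data are independent given it.

We prove by induction that $\sd(\hat v_t\mid\cF_{t-1},\cD_{t-1})\to0$.
For $t=1$, this holds because $A_1$ is independent of $(\cF_0,\cD_0)$.
For the inductive step, condition on $\cF_{t-1}$ and use separate randomness on the two devices.
Couple $\hat v_t$ optimally to a uniform $\tilde v$, and couple $A_{t+1}$ optimally to a reflection $\tilde A$ with the prior law.
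The induction hypothesis and the transport inequality give
\[
\E\|\hat v_t-\tilde v\|^2=o(1),\qquad \E\|A_{t+1}-\tilde A\|_F^2=o(p).
\]
By conditional independence, $\tilde v$ is independent of $(A_{t+1},\tilde A)$. Hence
\[
\|A_{t+1}\hat v_t-\tilde A\tilde v\|_{L^2}\le\|\hat v_t-\tilde v\|_{L^2}+p^{-1/2}\|A_{t+1}-\tilde A\|_{L^2}=o(1).
\]
Also, $\tilde A$ is independent of $(\cF_{t-1},\cD_t,\tilde v)$, which determines $\cF_t$.
So $\sd(\tilde A\tilde v\mid\cF_t,\cD_t)=O(p^{-1/2})$, which completes the induction.
The claim follows as in the proof of Theorem~\ref{thm:chase}, with $m=1$.

\paragraph{Step 2: the solution.}
We use two standard facts.
First, the nonzero eigenvalues of $\Sigma_i$ converge in empirical distribution to a Marchenko--Pastur variable $\Lambda$ with $\E\Lambda^{-1}=2$.
They all lie in $[1/20,3]$ with probability tending to one \citep{bai2010}.
Second, independent orthogonally invariant matrices with convergent, bounded spectra are asymptotically free \citep{collins2006}.
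Thus a nonempty alternating product of continuous functions of $\Sigma_0$ and $\Sigma_1$, each with limiting normalized trace zero, has limiting normalized trace zero.
By joint rotation invariance, the $(1,1)$ entry of any fixed product of such functions has the same limit in probability as its normalized trace.

For $\sigma>0$, put $a=\E[\sigma/(\Lambda+\sigma)]$ and $\mu=(1+a)/(2\sigma)$.
Then $\mu$ is the limiting normalized trace of $(\Sigma_i+\sigma I)^{-1}$.
By continuity, we can choose $\sigma$ so that
\[
\lambda=2\sigma-1/\mu=2\sigma a/(1+a).
\]
Jensen's inequality gives $a\le2\sigma/(1+2\sigma)$.
Hence $\lambda\ge a^2/(1-a^2)$, and so $a\le\sqrt\lambda$.

Following the resolvent method of \citet{haagerup1997}, set $F_i=\mu^{-1}(\Sigma_i+\sigma I)^{-1}-I$. Then
\[
\mu H=(I+F_0)^{-1}+(I+F_1)^{-1}-I=(I+F_0)^{-1}(I-F_0F_1)(I+F_1)^{-1}.
\]
On the kernel of $\Sigma_i$, the matrix $F_i$ equals $\varrho:=(1-a)/(1+a)$.
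With probability tending to one, its spectrum lies in $[-1+\sigma/(3+\sigma),\varrho]$.
The Neumann series therefore converges at a geometric rate independent of $p$.
It expresses $H^{-1}/\mu$ as the sum of all alternating products of $F_0$ and $F_1$, including the empty product.

Write $A^{(i)}$ for the reflection of device $i$.
Because of the spectral gap, it agrees with a fixed continuous function of $\Sigma_i$ with probability tending to one.
Both $A^{(i)}$ and $F_i$ have limiting normalized trace zero.
Since the kernel has dimension $p/2$, it follows that $p^{-1}\tr(A^{(i)}F_i)\to\varrho$.
By freeness, two alternating centered products are asymptotically orthogonal unless their device sequences agree.
When they agree, their limiting inner product is the product of the inner products of the corresponding factors.
Consequently, in probability,
\[
(H^{-1})_{11}\to\mu,\qquad
\langle v_t,v_r\rangle\to0\ \ (t\ne r),\qquad
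\langle v_t,x^\star\rangle\to\varrho^t .
\]

\paragraph{Step 3: comparison.}
If the excess in~\eqref{eq:excess} exceeds one, there is nothing to prove.
Otherwise, $\|\hat x\|\le\|x^\star\|+\lambda^{-1/2}$, which is bounded by a constant with probability tending to one.
Step~1 then gives $\langle v_t,\hat x\rangle\to0$ for each fixed $t\ge R+2$.
For any fixed $T$, Step~2 and~\eqref{eq:excess} show that the excess is at least
$\lambda\sum_{t=R+2}^T\varrho^{2t}-o(1)$ in probability.
Finally,
\[
\frac{\lambda}{1-\varrho^2}=\frac{\lambda(1+a)^2}{4a}\ge\frac{\sqrt\lambda}{4},\qquad
\varrho\ge\frac{1-\sqrt\lambda}{1+\sqrt\lambda}.
\]
Choosing $T$ large enough proves the theorem. \qed

\end{document}
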